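\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}

\title{Two Features Suffice to Identify the Explanation\\ of a Graph Tikhonov Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the explanation carried by a Tikhonov layer can be recovered from what the layer computes. This layer, due to Tremblay, Ricaud and Bianchi, maps features $X\in\RR^{n\times d}$ to $RXW$ with $R=(p(L)+Q)^{-1}Q$. Its explanation is the pair $(p,Q)$, formed by a polynomial of degree at most $K$ and a positive diagonal matrix. The output is known to determine $(p(L),Q)$ up to scale when $XW$ is given and has rank $n$, the number of nodes. We lower this rank from $n$ to two, which is optimal. On every graph, for every $K$, every $W$ of rank at least two and almost all features and explanations, the output determines the explanation even if its rows are unordered. On connected graphs with $n\ge K+2d+1$, it determines $W$ as well. For smooth activations such as the sigmoid and almost every known $W$, the sum-pooled vector alone suffices at width $n+K+1$. We also treat discrete features and input-dependent $Q$, and give lower bounds that match the pooled width, and the graph size for rank-two weights, to within one.
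\end{abstract}

\section{Introduction}

A self-explainable graph neural network (GNN) returns, along with its prediction, an object meant to explain it. The Tikhonov layer \cite{TRB} is a recent model of this kind. On a graph with $n$ nodes, normalized Laplacian $L$ and features $X\in\RR^{n\times d}$, it computes
\begin{equation}\label{eq:layer}
\sigma(RXW),\qquad R=(p(L)+Q)^{-1}Q.
\end{equation}
Here $W\in\RR^{d\times h}$ is a weight matrix, $\sigma$ an activation, and $p$ a polynomial of degree at most $K$. The positive diagonal matrix $Q$ is produced by an auxiliary GNN, the $Q$-network. The rows of \eqref{eq:layer} are then pooled and passed to a classifier. The pair $(p,Q)$ is offered as the explanation: $p$ describes how the topology is used, and $Q$ where.

Multiplying $p$ and $Q$ by the same constant leaves $R$ unchanged. The main guarantee of \cite{TRB} is that no other ambiguity exists. The operator $R$ determines $(p(L),Q)$ up to scale \cite[Propositions 3.6 and 3.7]{TRB}. So does the output $RXW$, provided that $XW$ is given and has rank $n$ \cite[Proposition 3.8]{TRB}.

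\medskip\noindent\textbf{Research questions.}
The rank condition requires $d\ge n$ and $h\ge n$, whereas a layer usually sees $R$ only through a few signals. Can two explanations produce the same output when $d\ll n$? Can a change of explanation be hidden by a change of the learned weights $W$? Does the explanation survive pooling, which forgets the node to which each embedding belongs?

\medskip\noindent\textbf{Proposed contribution.}
Let $r\le K+1$ be the dimension of the space of filters $g(L)$ with $\deg g\le K$. An explanation has $n+r-1$ degrees of freedom. Table~\ref{tab} summarizes our answers. The main result is Proposition~\ref{prop:main}: two features suffice, even when the node order is lost, and, if the graph is connected and $n\ge r+2d$, even when $W$ is unknown. No genericity is assumed of the graph, which may have repeated eigenvalues and symmetries. The competing explanation is arbitrary.

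\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Observation & $W$ & Identifiable if & Not identifiable if\\
\midrule
$RXW$ (result of \cite{TRB}) & known & $\rank XW=n$ & \\
unordered rows of $RXW$ & known & $\rank W\ge2$ & $\rank W\le 1$\\
unordered rows of $RXW$ & unknown & $\rank W\ge2$, $n\ge r+2d$ & $\rank W=2$, $n\le r+2d-2$\\
sum-pooled $\sigma(RXW)$ & known & $d\ge2$, $h\ge n+r$ & $h\le n+r-2$\\
\bottomrule
\end{tabular}
\caption{Identifiability of the explanation on a graph with at least one edge. The last three rows hold for almost all features and explanations. The third assumes a connected graph. The fourth holds for almost all $W$ and the analytic activations of Proposition~\ref{prop:pool}.}
\label{tab}
\end{table}

\noindent\textbf{Additional properties.}
Real features are often discrete, and $Q$ is a function of the input. For known weights and ordered rows, we cover both situations. Proposition~\ref{prop:det} replaces generic features by an explicit spectral condition. Proposition~\ref{prop:bias} applies to any $Q$-network, once a single scalar bias is generic.

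\section{Related works}

\noindent\textbf{Node-adaptive Tikhonov regularization.}
Tikhonov regularization with one weight per node was studied for graph signal reconstruction by Yang et al.\ \cite{Yang}. The layer \eqref{eq:layer} and the problem of its identifiability come from \cite{TRB}. To our knowledge, the three propositions quoted above are the only earlier results on this problem. Their proofs work with the whole matrix $R$, which is not available when $\rank XW<n$.

\medskip\noindent\textbf{Blind calibration.}
Recovering $Q$ resembles recovering unknown sensor gains. Li, Lee and Bresler \cite{LLB} found the optimal number of snapshots for that problem when the signals lie in a \emph{generic} subspace; two snapshots are often enough. Kech and Krahmer \cite{KK} obtained optimal conditions for generic bilinear maps. Like \cite{LLB}, we reduce uniqueness to a rank condition and check it at one well-chosen point. Their theorems do not apply here, since $L$ is fixed and arbitrary. Our substitute for a generic matrix is the positive null vector of $L$, used in the manner of the classical ground-state substitution.

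\medskip\noindent\textbf{Unordered and pooled observations.}
Unlabeled and homomorphic sensing \cite{UHV,TP} concern recovery from permuted measurements, again for generic matrices or subspaces. Amir et al.\ \cite{Amir} showed that $2nd+1$ generic analytic neurons with biases, followed by a sum, separate all multisets of $n$ points of $\RR^d$. The principle that one more generic analytic measurement than there are parameters identifies a given parameter is due to Sontag \cite{Sontag}; see \cite{APSS} for a recent treatment. The last step of our pooling result is this argument. What is new there is that the unordered embeddings determine the explanation in the first place.

\section{Methodology}

Let $\cG$ be an undirected graph without self-loops, with nonnegative weights and node set $\cV$ of size $n\ge2$. Let $L$ be its normalized Laplacian, with zero rows at isolated nodes. Put $\varphi_i=\sqrt{\deg i}$, or $\varphi_i=1$ if $i$ is isolated. Then $\varphi$ is positive and $L\varphi=0$. Fix $K\ge1$ and let
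\[
\cF=\{g(L):\deg g\le K\},\qquad r=\dim\cF=\min(K+1,s),
\]
where $s$ is the number of distinct eigenvalues of $L$. We write $P=p(L)$ and $H=XW$. The $i$-th row of a matrix $A$ is $A_i$. Primes denote a competing model, and ``almost every'' refers to Lebesgue measure.

\begin{definition}[Identifiability]
An \emph{explanation} is a pair $(p,Q)$ with $\deg p\le K$, $0<p<1$ on $[0,2]$, and $Q=\diag(q_i)$ positive. Two explanations are \emph{equivalent} if $(P',Q')=\alpha(P,Q)$ for some $\alpha>0$. An explanation is \emph{identifiable from $RH$} if every explanation with $R'H=RH$ is equivalent to it.
\end{definition}

\subsection{Theoretical properties}

All proofs are in Appendix~\ref{app}. We begin with a fixed input.

\begin{definition}[Excited frequencies]
Suppose that $H$ has no zero row. Group the nodes into \emph{classes}, two nodes being in the same class when their rows in $H$ are parallel. For a class $S$, let $\varphi_S$ equal $\varphi$ on $S$ and zero elsewhere. Let $\nu(H)$ be the number of eigenspaces of $L$ on which some $\varphi_S$ has a nonzero projection.
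\end{definition}

\begin{proposition}[Identifiability for a given input]\label{prop:det}
Let $H$ have no zero row and $\nu(H)\ge r$. For every $p$ and almost every $Q$, the explanation is identifiable from $RH$. The same holds for almost every $Q$ that is constant on the cells of a given partition of $\cV$, provided that nodes in the same cell have equal degrees and equal rows in $H$. The condition $\nu(H)\ge r$ holds if (i)~no two rows of $H$ are parallel, or (ii)~some node is at finite hop distance at least $K$ from some class.
\end{proposition}

Condition (i) is met with two columns, whatever $n$ and $K$. Condition (ii) suits one-hot features. The statement about partitions accounts for the fact that a message-passing $Q$-network gives equal scores to nodes that colour refinement does not separate.

\begin{proposition}[Arbitrary $Q$-networks]\label{prop:bias}
Fix $p$, and $W$ of rank at least two. Almost every $X$ has the following property: for \emph{every} $Q$, the explanation $(p,tQ)$ is identifiable from its output for all $t>0$ with fewer than $2n^2$ exceptions. Consequently, for any measurable map $X\mapsto Q(X)$ and all but countably many $t$, the explanation $(p,tQ(X))$ is identifiable for almost every $X$.
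\end{proposition}

In \cite{TRB} the scores are exponentials of the network's outputs, apart from numerical clamps. The number $\log t$ is thus a shift of the last bias. We now turn to the main result.

\begin{proposition}[Unordered embeddings and unknown weights]\label{prop:main}
Let $W\in\RR^{d\times h}$ have rank at least two. For almost every $(X,p,Q)$, the following holds for all explanations $(p',Q')$ and all permutation matrices $\Pi$.
\begin{enumerate}
\item[(i)] If $R'XW=\Pi RXW$, then $\Pi=I$ and the two explanations are equivalent.
\item[(ii)] Suppose that $\cG$ is connected and $n\ge r+2d$. If $R'XW'=\Pi RXW$ for some $W'\in\RR^{d\times h}$, then $\Pi=I$, $W'=W$, and the two explanations are equivalent.
\end{enumerate}
\end{proposition}

Applied to each block, this covers the multi-channel output $(R_1XW_1\mid\cdots\mid R_JXW_J)$, with $\rank W_j\ge2$. Under the hypotheses of (ii), all the $(p_j(L),Q_j,W_j)$ are determined, up to the order of the channels and one scale for each pair $(p_j,Q_j)$. In \cite{TRB}, channels are made to share their weights because separate matrices $W_j$ could compensate for a change of explanation. Generically, no such compensation exists when $n\ge r+2d$.

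\begin{proposition}[Identifiability after pooling]\label{prop:pool}
Let $\sigma$ be analytic on $\RR$, neither polynomial nor even. Let $d\ge2$ and $h\ge n+r$. For almost every $(X,p,Q)$ and almost every $W\in\RR^{d\times h}$, every explanation satisfying
\[
\sum_{i\in\cV}\sigma(R'XW)_i=\sum_{i\in\cV}\sigma(RXW)_i
\]
is equivalent to $(p,Q)$.
\end{proposition}

The sigmoid, $\tanh$, softplus, SiLU and GELU all qualify. For such a layer, the explanation cannot be altered without altering the vector received by the classifier.

\begin{proposition}[Lower bounds]\label{prop:lower}
(i)~If $\cG$ has an edge and $\rank H\le1$, no explanation is identifiable from $RH$.
(ii)~On the unweighted path with three nodes, let $K=2$ and let $H$ have rows $(1,0),(0,1),(1,0)$. Then $\nu(H)=r-1$, and no explanation is identifiable from $RH$.
(iii)~Let $W$ have rank $\rho\ge1$, with $\rho(n-d)<n+r-1$. For almost every $(X,p,Q)$, one has $R'XW'=RXW$ for some $W'$ and some non-equivalent explanation.
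(iv)~Let $\sigma$ be analytic and $h\le n+r-2$. For all $X$ and $W$, almost every explanation has the same pooled vector as a non-equivalent one.
\end{proposition}

Thus rank two is optimal, and the bound $\nu(H)\ge r$ cannot be lowered in general. For $\rho=2$, only the size $n=r+2d-1$ is left undecided; for pooling, only the width $h=n+r-1$. Point (iii) always applies when $d\ge n-1$. In particular, in the regime $\rank XW=n$ of \cite{TRB}, the weights must be known.

\begin{remark}[Exceptional sets]
Unlike the result of \cite{TRB}, ours exclude null sets. This cannot be avoided below rank $n$. Given $(p,Q)$, take $Y$ of rank $n-1$ with $Y_i=0$, and let $H=(P^{-1}+Q^{-1})Y$. Then $H$ has rank $n-1$, and changing $q_i$ does not change the output (Lemma~\ref{lem:lin}). With unknown weights, every $Q=qI$ is exceptional: for $c$ near $1$, the choice $p'=c(p+q)-q$, $Q'=Q$, $W'=cW$ gives the same output.
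\end{remark}

\subsection{Practical implementation details}

\noindent\textbf{Testing a trained model.}
Let $Z=RH$ and $E=H-Z$. By Lemma~\ref{lem:lin}, the explanation is identifiable exactly when $E$ has no zero row and the filters $P'\in\cF$ for which each $(P'Z)_i$ is a multiple of $E_i$ form a line. This is a linear system in $r$ unknowns, assembled with $K$ multiplications by $L$. Its solution gives $P$ up to scale, and then $q_i=\langle(PZ)_i,E_i\rangle/\|E_i\|^2$.

\medskip\noindent\textbf{Scores produced by a network.}
Suppose that $Q_\omega(X)$ is analytic in the weights $\omega$ and in $X$, and that its Jacobian in $\omega$ has rank $n$ at one point. Then $(\omega,X)\mapsto(X,Q_\omega(X))$ is a submersion almost everywhere, so preimages of null sets are null. Propositions~\ref{prop:main} and~\ref{prop:pool} then hold for almost every $(X,p,\omega)$.

\section{Examples}

We report no numerical experiments. We indicate instead what the results imply for benchmarks used in \cite{TRB}.

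\medskip\noindent\textbf{Triangles and Clique distance.}
The input is the all-ones vector, so Proposition~\ref{prop:lower}(i) applies. The ambiguity is explicit. Let $z=R\mathbf 1$ and suppose that no $z_i$ equals $1$. Every $p'$ near $p$ gives the same output when paired with $q'_i=(p'(L)z)_i/(1-z_i)$. On these tasks, the output on a graph does not determine the shape of $p$.

\medskip\noindent\textbf{CSBM.}
The graphs are connected, the features have a density, and $n=100$, $d=4$, $K=5$. Hence $r+2d\le14$, and Proposition~\ref{prop:main}(ii) applies: generically, the unordered embeddings of one graph determine both the explanation and the weights. The rank-$n$ condition fails here, since $\rank XW\le4$. The hidden dimension of $16$ is, however, too small for Proposition~\ref{prop:pool}.

\section{Concluding remarks}

Two features are enough for the output of a Tikhonov layer to determine its explanation, and one is not. Several questions remain. For unknown weights of rank $\rho\ge3$, there is a gap between our sufficient condition $2(n-d)\ge n+r$ and the necessary condition $\rho(n-d)\ge n+r-1$. The pooling result does not cover ReLU. We prove uniqueness, and give no bound on the sensitivity to noise. Finally, our guarantees stop at the input of the classifier, which remains free to ignore part of what it receives.

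\appendix
\section{Proofs}\label{app}

Since $g(L)\varphi=g(0)\varphi$, the number $g(0)$ is a linear function of $g(L)$. The bound $p<1$ only restricts the scale. Normalizing $p(0)=1$ instead, we identify the equivalence classes of explanations with a convex open subset $\Theta$ of an affine space of dimension $n+r-1$. The map $p\mapsto P$ is linear and onto $\cF$, so what holds for almost every $P$ holds for almost every $p$.

We use two standard tools. First, a nonzero polynomial vanishes only on a null set. A lower bound on the rank of a matrix with polynomial entries therefore holds almost everywhere once it holds at one point, which we call a \emph{witness}. A witness need not satisfy the positivity constraints. Second, we use the dimension of semialgebraic sets \cite[Sections 2.8 and 9.3]{BCR}. A semialgebraic map does not increase dimension. A set mapped into a set of dimension $a$, with fibres of dimension at most $b$, has dimension at most $a+b$. A semialgebraic subset of $\RR^N$ of dimension less than $N$ is null.

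\begin{lemma}\label{lem:lin}
Let $Z=RH$ and $Y=PZ$. Then
\begin{equation}\label{eq:Y}
H=Z+Q^{-1}Y,\qquad Y=(P^{-1}+Q^{-1})^{-1}H=(I+QP^{-1})^{-1}QH .
\end{equation}
One has $R'H=Z$ if and only if $P'Z=Q'(H-Z)$. The explanation is identifiable from $RH$ if and only if the linear map
\[
\Lambda_Y:(P',\Delta)\longmapsto P'P^{-1}Y-\Delta Y\qquad(P'\in\cF,\ \Delta\text{ diagonal})
\]
has a one-dimensional kernel.
\end{lemma}

\begin{proof}
Equation \eqref{eq:Y} rearranges $(P+Q)Z=QH$. Likewise, $R'H=Z$ means $P'Z=Q'(H-Z)$, which reads $\Lambda_Y(P',Q'Q^{-1})=0$. The kernel contains $(P,I)$. If it is a line, every solution $(P',Q')$ is proportional to $(P,Q)$. Otherwise, a small perturbation of $(P,I)$ within the kernel yields a non-equivalent explanation, because the constraints on explanations are open.
\end{proof}

For fixed $P$, call $Y$ \emph{separating} if $\ker\Lambda_Y$ is a line. This means that some minor of order $n+r-1$ of $\Lambda_Y$ is nonzero. The property depends only on the column space of $Y$, and it persists when columns are added.

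\begin{lemma}\label{lem:ground}
If the column space of $Y$ contains $\varphi$, and a vector $z$ with nonzero projection on at least $r$ eigenspaces of $L$, then $Y$ is separating.
\end{lemma}

\begin{proof}
Let $(P',\Delta)\in\ker\Lambda_Y$ and $\alpha=p'(0)/p(0)$. Then $\Delta\varphi=P'P^{-1}\varphi=\alpha\varphi$. As $\varphi$ has no zero entry, $\Delta=\alpha I$. Hence $(P'-\alpha P)P^{-1}z=0$, and $p'-\alpha p$ vanishes at $r$ distinct eigenvalues. If $r=K+1$, it is the zero polynomial. If $r=s$, it vanishes on the spectrum. In both cases $P'=\alpha P$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:det}]
Choose a row $\eta_S$ of $H$ in each class $S$. For $a,b\in\RR^h$, set $f_S(a,b)=\eta_Sb/\eta_Sa$. These rational functions are linearly independent. Indeed, suppose $\sum_S c_Sf_S=0$ and fix $S_0$. Multiply by $\eta_{S_0}a$, take $b=\eta_{S_0}^\top$, and let $a$ tend to a point where $\eta_{S_0}a=0$ and $\eta_Sa\ne0$ for all $S\neq S_0$. This gives $c_{S_0}=0$.

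It follows that the projection of $z=\sum_Sf_S(a,b)\varphi_S$ on each of the $\nu(H)$ excited eigenspaces is a nonzero rational function of $(a,b)$. Choose $(a,b)$ at which all these projections are defined and nonzero, and let $Q_0=\diag(\varphi_i/H_ia)$. Then $Q_0Ha=\varphi$ and $Q_0Hb=z$. By Lemma~\ref{lem:ground}, $Q_0H$ is separating.

Write $Y(Q)=(I+QP^{-1})^{-1}QH$. Since $Y(\varepsilon Q_0)/\varepsilon\to Q_0H$, the matrix $Y(\varepsilon Q_0)$ is separating for small $\varepsilon\ne0$. Some minor of order $n+r-1$ of $\Lambda_{Y(Q)}$ is therefore a nonzero rational function of $Q$. This remains true on any linear space of diagonal matrices containing $Q_0$. The matrices that are constant on the cells of a partition as in the statement form such a space. Lemma~\ref{lem:lin} gives both identifiability claims.

Under (i), the classes are singletons and the $\varphi_S$ span $\RR^n$, so $\nu(H)=s\ge r$. Under (ii), there are nodes $j_0,\dots,j_K$ with $j_k$ at distance $k$ from $S$. We have $(L^l\varphi_S)_{j_k}=0$ for $l<k$, while $(-1)^k(L^k\varphi_S)_{j_k}$ is a nonempty sum of positive terms. So $\varphi_S,L\varphi_S,\dots,L^K\varphi_S$ are independent, and $\varphi_S$ has nonzero projection on at least $K+1$ eigenspaces.
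\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
Lemma~\ref{lem:ground} provides a witness showing that almost every $n\times2$ matrix is separating. Since $W$ has two independent columns, $PH=PXW$ is separating for almost every $X$. Fix such an $X$ and any $Q$, and put $\tau=1/t$. By \eqref{eq:Y}, the matrix $Y$ associated with $(p,tQ)$ is a nonzero multiple of
\[
\widetilde Y(\tau)=\operatorname{adj}(P^{-1}+\tau Q^{-1})\,H.
\]
This is a polynomial in $\tau$ of degree at most $n-1$, and $\widetilde Y(0)$ is a nonzero multiple of $PH$. So some minor of order $n+r-1$ of $\Lambda_{\widetilde Y(\tau)}$ is a nonzero polynomial in $\tau$. Its degree is at most $(n-1)(2n-1)<2n^2$, which proves the first claim.

Now let $X$ be standard Gaussian, and let $\delta(t)$ be the probability that $(p,tQ(X))$ is not identifiable. By the first claim, the sum of $\delta$ over any finite set is at most $2n^2$. Hence $\delta$ vanishes outside a countable set.
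\end{proof}

\medskip
The main result needs a lemma on general position. For row vectors in $\RR^2$, write $a\wedge b=a_1b_2-a_2b_1$. To a permutation $\pi$ of $\cV$ we associate the matrix $\Pi$ with $(\Pi Z)_i=Z_{\pi(i)}$. Call a node $i$ \emph{pendant} if $\pi(i)$ is its only neighbour. Given $P\in\cF$, $Z\in\RR^{n\times2}$, $Y=PZ$ and $F\subseteq\cV$, define
\begin{align*}
\cF_F&=\{P'\in\cF:\ (P'\Pi Z)_i\wedge Y_i=0\text{ for all }i\in F\},\\
\cN_F&=\{N\in\RR^{2\times2}:\ (Z_i-Z_{\pi(i)}N)\wedge Y_i=0\text{ for all }i\in F\}.
\end{align*}

\begin{lemma}\label{lem:gp}
For almost every $(P,Z)$, the following holds for all $\pi$ and $F$.
\begin{enumerate}
\item[(a)] The rows of $Z$ are pairwise independent, and so are those of $Y$. If $\pi(i)\ne i$, then $(Z_i-Z_{\pi(i)})\wedge Y_i\ne0$.
\item[(b)] If $\pi$ fixes $F$ pointwise, then $\dim\cF_F\le\max(1,n-|F|)$.
\item[(c)] Let $\cG$ be connected with $n\ge3$. If $|F|\le4$, then $\dim\cN_F\le4-|F|$. If $|F|\ge5$ and $\cN_F\neq\emptyset$, there are two possibilities. Either $\pi$ fixes $F$ pointwise and $\cN_F=\{I\}$, or $K=1$, $|F|\le n/2$ and $\cN_F$ is a point.
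\end{enumerate}
\end{lemma}

\begin{proof}
There are finitely many $\pi$ and $F$, so one witness for each condition suffices.

\emph{(a)} Take $P=I$, and $Z$ with pairwise independent rows.

\emph{(b)} Take $P=I$ and $\Pi Z=(\varphi\mid z)$, where $z$ has nonzero projection on every eigenspace. For $i\in F$ we have $Y_i=Z_i=Z_{\pi(i)}=(\varphi_i,z_i)$. So $P'\in\cF_F$ if and only if the vector $v=(P'-p'(0)I)z$ vanishes on $F$. Moreover $\varphi^\top v=0$. Thus $v$ lies in a space of dimension $\max(0,n-|F|-1)$. The linear map $P'\mapsto v$ has kernel $\RR I$, by the choice of $z$. The bound follows.

\emph{(c)} Up to the order and signs of its columns, the linear system defining $\cN_F$ has an augmented matrix with rows
\begin{equation}\label{eq:aug}
\bigl(Z_{\pi(i)}\otimes Y_i,\ Z_i\wedge Y_i\bigr)\in\RR^5,\qquad i\in F.
\end{equation}
If $\cG$ is connected and $i$ is pendant, then $\pi(i)$ has a second neighbour, since $n\ge3$. So a set of pendant nodes is disjoint from its image under $\pi$. Call $F$ \emph{special} if $\pi$ fixes it pointwise, or if $K=1$ and all its nodes are pendant. We claim that the rows \eqref{eq:aug} are generically independent if $|F|\le4$, and also if $|F|=5$ and $F$ is not special.

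The claim implies (c). Independent rows make $\cN_F$ either empty or of dimension $4-|F|$, and empty when $|F|=5$. Let $|F|\ge5$. If $F$ is not special, it contains a non-special subset of size five, so $\cN_F=\emptyset$. If $F$ is special, any four of its nodes show that $\cN_F$ has at most one point. When $\pi$ fixes $F$ pointwise, this point is $I$. When $F$ consists of pendant nodes, $|F|\le n/2$.

\emph{Step 1: reduction.} Take $P=I+\varepsilon B$, with $B\in\cF$ to be chosen. Then $Z_i\wedge Y_i=\varepsilon\,Z_i\wedge(BZ)_i$. Dividing the last column by $\varepsilon$ and letting $\varepsilon\to0$, it is enough to make the rows $(Z_{\pi(i)}\otimes Z_i,\ Z_i\wedge(BZ)_i)$ independent. Put $Z_i=\gamma_i(1,x_i)$, where $\gamma_i\ne0$ and the reals $x_i$ are algebraically independent over $\mathbb Q$. After division by $\gamma_i\gamma_{\pi(i)}$, row $i$ becomes $(m_i,\beta_i)$ with
\[
m_i=(1,x_{\pi(i)})\otimes(1,x_i),\qquad \beta_i=\sum_jB_{ij}(x_j-x_i)\frac{\gamma_j}{\gamma_{\pi(i)}}.
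\]

\emph{Step 2: any three $m_i$ are independent.} Consider a relation between $m_i,m_j,m_k$. Apply the tensor product of a nonzero linear form vanishing on $(1,x_{\pi(j)})$ and one vanishing on $(1,x_k)$. It annihilates $m_j$ and $m_k$ but not $m_i$, so the coefficient of $m_i$ is zero. The same holds for the other two.

\emph{Step 3: if $m_i,m_j,m_k,m_l$ are dependent, then $\pi$ maps $\{i,j,k,l\}$ to itself.} Suppose that $\pi(i)$ lies outside this set. The variable $x_{\pi(i)}$ then occurs only in the first factor of $m_i$. By algebraic independence, the determinant of the four vectors vanishes as a polynomial. So the three-dimensional span of $m_j,m_k,m_l$ contains $(1,y)\otimes(1,x_i)$ for every real $y$. Taking $y=x_{\pi(j)}$ and using $m_j$, the span contains $(1,x_{\pi(j)})\otimes\RR^2$. Likewise it contains $(1,x_{\pi(k)})\otimes\RR^2$. It is then all of $\RR^4$, a contradiction.

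\emph{Step 4: the last column.} Let $F$ be as in the claim. If $|F|=5$, some four-element subset is not invariant under $\pi$, since otherwise $\pi$ would fix $F$ pointwise. By Steps 2 and 3, the $m_i$, $i\in F$, therefore have rank at least $|F|-1$ in all cases. If the rank is $|F|$, we are done. Otherwise there is a relation $\sum_ic_im_i=0$, unique up to scale and independent of $\gamma$ and $B$. Its support $F_0$ has at least four nodes. We must arrange that $\sum_ic_i\beta_i\ne0$.

It suffices to find $B\in\cF$, $i\in F_0$ and $j\notin\{i,\pi(i)\}$ with $B_{ij}\ne0$. Indeed, $\sum_ic_i\beta_i$ is a Laurent polynomial in $\gamma$. As $\pi$ is injective, the nonconstant monomial $\gamma_j/\gamma_{\pi(i)}$ comes only from the pair $(i,j)$, and its coefficient $c_iB_{ij}(x_j-x_i)$ is nonzero.

If some $i\in F_0$ is not pendant, it has a neighbour $j\ne\pi(i)$, and we take $B=L$. Suppose instead that all nodes of $F_0$ are pendant. Then $F_0$ is not invariant, so Step 3 gives $|F_0|=5$ and $F_0=F$. Since $F$ is not special, $K\ge2$. Take $i\in F_0$, a neighbour $j\ne i$ of $\pi(i)$, and $B=L^2$. Then $B_{ij}=L_{i\pi(i)}L_{\pi(i)j}\ne0$. This proves the claim.
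\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
\emph{Step 1: coordinates.} Choose two independent columns of $W$, and complete them to an invertible matrix $\Gamma\in\RR^{d\times d}$. Write $X\Gamma=(H\mid U)$, where $H$ now denotes the first two columns and $U\in\RR^{n\times(d-2)}$. Let $Z=RH$, $Y=PZ$ and $\tau_i=1/q_i$. By \eqref{eq:Y}, $H_i=Z_i+\tau_iY_i$. The change of variables
\[
(X,P,Q)\longleftrightarrow(P,Z,u),\qquad u=(u_i)_{i\in\cV},\quad u_i=(\tau_i,U_i)\in\RR^{d-1},
\]
is a diffeomorphism between open sets. The set of parameters at which the conclusion fails is semialgebraic, hence measurable. By Fubini's theorem, we may fix $(P,Z)$ as in Lemma~\ref{lem:gp} and prove the result for almost every $u$. We may also fix $\pi$.

Consider a competing model, normalized by $p'(0)=1$. The two corresponding columns of $XW'$ can be written $HM+UC$, with $M\in\RR^{2\times2}$ and $C\in\RR^{(d-2)\times2}$. In case (i), $M=I$ and $C=0$. The hypothesis gives $R'(HM+UC)=\Pi Z$. As $Z$ has rank two, so does $\binom MC$. Since $R'^{-1}=I+Q'^{-1}P'$, we obtain for every node
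\begin{equation}\label{eq:row}
(Z_i+\tau_iY_i)M+U_iC-Z_{\pi(i)}\ \in\ \ell_i:=\RR\,(P'\Pi Z)_i .
\end{equation}
The matrix $Q'$ has been eliminated, and \eqref{eq:row} involves $u$ only through $u_i$.

\emph{Step 2: free nodes.} Let $\Xi$ be the set of triples $\xi=(P',M,C)$ with $P'\in\cF$, $p'(0)=1$ and $\rank\binom MC=2$. In case (i), we also impose $M=I$ and $C=0$. Call $i$ \emph{free} for $\xi$ if \eqref{eq:row} holds for all $u_i\in\RR^{d-1}$. Equivalently,
\begin{equation}\label{eq:free}
Y_iM,\quad Z_iM-Z_{\pi(i)}\quad\text{and all rows of }C\quad\text{belong to }\ell_i .
\end{equation}
If $i$ is not free, \eqref{eq:row} confines $u_i$ to a proper, possibly empty, affine subspace.

Let $\Xi_F$ be the semialgebraic set of those $\xi$ whose set of free nodes is exactly $F$. The $u$ that satisfy \eqref{eq:row} at all nodes for some $\xi\in\Xi_F$ form a semialgebraic set of dimension at most
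\[
\dim\Xi_F+n(d-1)-(n-|F|).
\]
This set is null provided that
\begin{equation}\label{eq:goal}
\dim\Xi_F<n-|F| .
\end{equation}
We shall prove \eqref{eq:goal} for every $F\ne\cV$. We shall also show that $\Xi_{\cV}$ is empty unless $\pi$ is the identity, and that its elements satisfy $M=I$, $C=0$ and $P'\in\cF_{\cV}$.

\emph{Step 3: triples with $M=I$ and $C=0$.} Let such a triple belong to $\Xi_F$, and let $i\in F$. By \eqref{eq:free}, $\ell_i=\RR Y_i$ and $(Z_i-Z_{\pi(i)})\wedge Y_i=0$. Lemma~\ref{lem:gp}(a) shows that $\pi$ fixes $F$ pointwise, and we have $P'\in\cF_F$. For $F\ne\cV$, Lemma~\ref{lem:gp}(b) and the normalization $p'(0)=1$ confine $P'$ to a set of dimension at most $n-|F|-1$. This settles case (i).

\emph{Step 4: case (ii).} Now $\dim\Xi=r-1+2d<n$, which gives \eqref{eq:goal} for $F=\emptyset$. Note also that $n\ge r+4\ge6$.

If $F=\{i\}$, then \eqref{eq:free} forces $(Y_iM)\wedge(Z_iM-Z_{\pi(i)})=0$. This polynomial in $M$ is not identically zero: it is nonzero at $M=Y_i^\top v$ for any row vector $v$ with $v\wedge Z_{\pi(i)}\ne0$. Hence $\dim\Xi_F\le r-2+2d<n-1$.

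Let $|F|\ge2$. We first show that $C=0$. Otherwise, by \eqref{eq:free}, the row space of $C$ is a line, equal to $\ell_i$ for all $i\in F$. Choose a column vector $v\ne0$ with $Cv=0$. Then $Y_iMv=0$ for all $i\in F$. Two of these $Y_i$ are independent, so $Mv=0$. This contradicts $\rank\binom MC=2$.

Therefore $C=0$ and $M$ is invertible. For $i\in F$, the vector $Y_iM$ spans $\ell_i$, so $Z_iM-Z_{\pi(i)}$ is a multiple of $Y_iM$. Multiplying by $M^{-1}$ shows that $M^{-1}\in\cN_F$. We apply Lemma~\ref{lem:gp}(c). If $2\le|F|\le4$, then
\[
\dim\Xi_F\le(r-1)+(4-|F|)<n-|F|.
\]
If $|F|\ge5$ and $\Xi_F\neq\emptyset$, there are two possibilities. In the first, $\cN_F=\{I\}$, so $M=I$ throughout $\Xi_F$ and Step 3 applies. In the second, $K=1$, $|F|\le n/2$ and $M$ is determined. Then $F\ne\cV$ and $\dim\Xi_F\le r-1=1<n-|F|$. This settles case (ii).

\emph{Step 5: conclusion.} For almost every $u$, every competing model has all its nodes free. So $\Pi=I$, $M=I$, $C=0$ and $P'\in\cF_{\cV}$. By Lemma~\ref{lem:gp}(b), $\cF_{\cV}$ is the line spanned by $P$. Thus $P'=\alpha P$, with $\alpha>0$ because both matrices are positive definite. From $R'H=Z$ we get $\alpha Q'^{-1}Y=H-Z=Q^{-1}Y$. Since $Y$ has no zero row, $Q'=\alpha Q$. In case (ii), $R'=R$ now gives $XW'=XW$. As $d<n$, almost every $X$ has full column rank, and $W'=W$.
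\end{proof}

\begin{lemma}\label{lem:mom}
Let $\sigma$ be as in Proposition~\ref{prop:pool}. Almost every $Z\in\RR^{n\times d}$ has the following property. If $Z'\in\RR^{n\times d}$ and $\sum_i\sigma(Z'_iw)=\sum_i\sigma(Z_iw)$ for all $w\in\RR^d$, then $Z'=\Pi Z$ for a permutation matrix $\Pi$.
\end{lemma}

\begin{proof}
Let $\sigma_k$ be the Taylor coefficients of $\sigma$ at zero. Infinitely many are nonzero, and $\sigma_{k_0}\ne0$ for some odd $k_0$. For almost every $Z$, there is a nonempty open set of $w$ on which $a=Zw$ has two properties: the $|a_i|$ are distinct and nonzero, and $\sum_{i\in S}a_i^{k_0}\ne0$ for every nonempty $S\subseteq\cV$. (Both hold at the first basis vector, hence near it.)

Fix such a $w$ and put $b=Z'w$. Replacing $w$ by $tw$ and expanding in $t$ gives $\sum_ia_i^k=\sum_ib_i^k$ whenever $\sigma_k\neq0$. Consider infinitely many such $k\geq1$ of the same parity. For $x>0$, the number
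\[
e(x)=\sum_{i:|a_i|=x}\operatorname{sign}(a_i)^k-\sum_{i:|b_i|=x}\operatorname{sign}(b_i)^k
\]
does not depend on which of these $k$ is used, and $\sum_xe(x)x^k=0$. Hence $e\equiv0$, since otherwise the largest $x$ with $e(x)\ne0$ would dominate as $k\to\infty$. Each of the $n$ distinct numbers $|a_i|$ therefore occurs among the $|b_j|$. So $b$ is obtained from $a$ by a permutation and by changing the signs on some set $S$. The equation for $k_0$ gives $\sum_{i\in S}a_i^{k_0}=0$, so $S$ is empty.

The open set of $w$ is thus covered by the finitely many subspaces $\ker(Z'-\Pi Z)$. One of them must be $\RR^d$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pool}]
For almost every $(X,p,Q)$, Proposition~\ref{prop:main}(i) holds with $W=I_d$, and $Z=RX$ satisfies Lemma~\ref{lem:mom}. Fix such a triple, and let $\theta_0\in\Theta$ be the class of $(p,Q)$. For $\theta\in\Theta$ with operator $R_\theta$, set
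\[
f(\theta,w)=\sum_i\sigma\bigl((R_\theta X)_iw\bigr)-\sum_i\sigma(Z_iw).
\]
For $\theta\ne\theta_0$, the analytic function $f(\theta,\cdot)$ is not identically zero.

We conclude by the counting argument of \cite{Sontag,Amir}. At a zero $(\theta,w)$ of $f$ with $\theta\neq\theta_0$, the order of vanishing in $w$ is finite. So there is a multi-index $\mu$ with $\partial_w^\mu f=0$ and $\nabla_w\partial_w^\mu f\ne0$ at that point. For multi-indices $\mu_1,\dots,\mu_h$, the conditions
\[
\partial_w^{\mu_k}f(\theta,w_k)=0,\qquad\nabla_w\partial_w^{\mu_k}f(\theta,w_k)\ne0\qquad(1\le k\le h)
\]
define a smooth submanifold of codimension $h$ in $\Theta\times\RR^{d\times h}$. Its dimension is $n+r-1+dh-h<dh$, so its projection to $\RR^{d\times h}$ is null. Every $W=(w_1\mid\cdots\mid w_h)$ for which some $\theta\ne\theta_0$ has the same pooled vector lies in one of these countably many projections.
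\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
\emph{(i)} Here $r\ge2$ and $\rank Y\le1$. So $\Lambda_Y$ has rank at most $n$ on a space of dimension $n+r$, and Lemma~\ref{lem:lin} applies.

\emph{(ii)} The eigenvalues are $0,1,2$, so $r=3$. The eigenvector $\psi=(1,0,-1)^\top$ for the eigenvalue $1$ is orthogonal to both vectors $\varphi_S$, so $\nu(H)=2$. Also $\psi\psi^\top\in\cF$. Let $E=H-Z$. Since $\psi^\top H=0$, we have $\psi^\top Z=E_3-E_1$. Multiplying $PZ=QE$ by $\psi^\top$ then gives
\[
(q_1+p(1))E_1=(q_3+p(1))E_3 .
\]
Thus $\psi^\top Z$ is a multiple of both $E_1$ and $E_3$, and $\psi\psi^\top Z=DE$ for some diagonal $D$. The pair $(\psi\psi^\top,DQ^{-1})$ lies in $\ker\Lambda_Y$ and is not proportional to $(P,I)$.

For the last two points we use the following fact. An analytic map from a connected open subset of $\RR^a$ to $\RR^b$ attains its maximal rank on an open set with null complement. If $a>b$, the constant rank theorem shows that no point of this set is isolated in its fibre.

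\emph{(iii)} If $d\ge n$, almost every $X$ has a right inverse $X^+$, and any explanation gives the same output with $W'=X^+R'^{-1}RXW$. Let $d<n$, and let $X$ have full column rank. Apply the fact to
\[
(\theta,W_0)\longmapsto R_\theta XW_0,\qquad\Theta\times\RR^{d\times\rho}\to\RR^{n\times\rho}.
\]
The hypothesis says that the source has the larger dimension. Distinct points of a fibre have distinct $\theta$, because $R_\theta X$ is injective. By Fubini's theorem, the conclusion holds for almost every $W_0\in\RR^{d\times\rho}$, hence for one of rank $\rho$. Any $W$ of rank $\rho$ can be written $\Gamma W_0A$ with $\Gamma$ invertible and $A\in\RR^{\rho\times h}$. The substitution $X\mapsto X\Gamma$, which preserves null sets, transfers the conclusion to $W$.

\emph{(iv)} Apply the fact to the map sending $\theta\in\Theta$ to its pooled vector in $\RR^h$, where $h<n+r-1$.
\end{proof}

\end{document}
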